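# Model Comparison with Variational Laplace in Tame, Possibly Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of variational Laplace is the standard criterion for comparing nonlinear models in neuroimaging. It is not a lower bound on the log evidence, and its usual justification needs a unique, nondegenerate posterior mode. We study it without identifiability, rank or compactness conditions. Throughout, priors are Gaussian, the noise is Gaussian with covariance known up to scale, and the Hessian is replaced by its Gauss–Newton approximation. Transforms are *tame*, a class of analytic maps that contains all compositions of polynomials, exponentials and logistic functions.

First, the exponentiated free energy has an integral over the data that is bounded independently of the sample size, however the optimization is done. Second, consider polynomial transforms of degree $k$ in $d$ parameters, with known noise, exact optimization and data drawn from the model's marginal distribution. The free energy is then within $O(dk\ln(2dk))$ of the log evidence with high probability, uniformly in coefficients, prior, noise level and sample size. This order is optimal for large $d$ and $2\le k\le d$. Third, with exact mean updates and independent, identically distributed data, comparison by free energy can be inconsistent. For tame models that the exact evidence distinguishes, the limiting pairwise error probability is at most $1/2$ at almost every true parameter, and this value is attained. One refit with reflected residuals reduces it to zero.

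**Keywords:** variational Laplace, free energy, model comparison, singular models, asymptotic statistics

## 1 Introduction

In cognitive neuroscience, hypotheses are often expressed as competing nonlinear generative models and compared by their evidence. As the evidence is intractable, it is replaced by the free energy of variational Laplace (Friston et al., 2007; Penny, 2012). This quantity is a Taylor approximation to the evidence lower bound (ELBO). Closely related formulae are used to compare neural networks (MacKay, 1992; Immer et al., 2021).

Keck (2025) began a frequentist analysis of the scheme. That work gives conditions for the consistency and efficiency of its point estimates in identifiable models. It leaves open the use of the free energy for model comparison, both in finite samples and in the limit. There are two obstacles. The Taylor approximation destroys the inequality that justifies the ELBO. Moreover, a model with superfluous structure is often singular precisely where a simpler rival is true, so that its posterior is far from Gaussian.

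In this work we give guarantees that do not rest on a Gaussian posterior. The main observation is that the integral of the exponentiated free energy over the data is at most the Gaussian area of a surface in the joint space of parameters and residuals. Such an area can be bounded by counting intersection points. The bound on the count depends on the algebraic complexity of the transform, but not on its curvature or on the noise level.

The work is organized as follows. Section 2 states the model and the scheme, and Section 3 reviews previous results. In Section 4.1 we show that for tame transforms the free energy is a lower bound on the log evidence in probability, up to a constant. In Section 4.2 we obtain a sharp two-sided bound for polynomial transforms with known noise. In Section 4.3 we determine the worst limiting error probability of a comparison between tame models, at almost every parameter, and give a consistent modification. Section 5 discusses limitations. All proofs are in the appendices.

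## 2 Variational Laplace in Nonlinear Transform Models

We observe $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^m$, and write $N=nm$. For a transform $f:\mathbb R^d\to\mathbb R^m$, $d\ge1$, with Jacobian $J$, the model is

$$
p(y|\theta,\lambda)=\prod_{i=1}^n\mathcal N(y_i;f(\theta),e^{\lambda}I_m),\qquad p(\theta)=\mathcal N(\theta;0,I_d),\qquad p(\lambda)=\mathcal N(\lambda;m_\lambda,s_\lambda^2).
$$

We speak of *known noise* if $\lambda$ is instead fixed at $0$. A general Gaussian prior and a known noise covariance structure are absorbed by passing to $Af(B\theta+m_\theta)$ and $Ay_i$. Regression with an arbitrary fixed design is the case $n=1$.

### 2.1 Update Equations and Free Energy

Let $R(\theta)=\sum_i|y_i-f(\theta)|^2$ and $\sigma(\theta,\lambda)=\big(\tfrac12e^{-\lambda}R(\theta)+s_\lambda^{-2}\big)^{-1}$. As usual, second derivatives of $f$ are dropped from the Hessian. With the variational covariances at their optimal values, the approximate ELBO equals

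$$
F(y;\theta\,|\,\lambda)=\ln p(y|\theta,\lambda)-\tfrac12|\theta|^2-\tfrac12\ln\det\big(I+ne^{-\lambda}J(\theta)^TJ(\theta)\big) \tag{1}
$$

for a given $\lambda$, and

$$
F(y;\theta,\lambda)=F(y;\theta\,|\,\lambda)+\ln p(\lambda)+\tfrac12\ln\big(2\pi\sigma(\theta,\lambda)\big) \tag{2}
$$

for unknown noise.

With known noise, the scheme returns a global maximizer $\mu_\theta$ of $\ln p(y,\theta)$ and the free energy $F=F(y;\mu_\theta\,|\,0)$. With unknown noise, one sweep maps $(\mu_\lambda,\sigma_\lambda)$ to the values defined by

$$
\begin{aligned}
&\mu_\theta^*\in\arg\min_\theta\ \big(1+\tfrac{\sigma_\lambda}{2}\big)e^{-\mu_\lambda}R(\theta)+|\theta|^2,\qquad
\Sigma_\theta^*=\big(I+ne^{-\mu_\lambda}J^TJ\big)^{-1},\\
&e^{-\mu_\lambda^*}\big(R(\mu_\theta^*)+n\operatorname{tr}(\Sigma_\theta^*J^TJ)\big)=N+\frac{2(\mu_\lambda^*-m_\lambda)}{s_\lambda^2},\qquad
\sigma_\lambda^*=\sigma(\mu_\theta^*,\mu_\lambda^*),
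\end{aligned}\tag{3}
$$

where $J=J(\mu_\theta^*)$. These are the updates of Keck (2025, Section 3) for $Q(\lambda)=e^\lambda I$. The free energy $F$ is then (2), evaluated either at a fixed point or after any positive number of sweeps from a fixed start with $0\le\sigma_\lambda\le s_\lambda^2$. We therefore never assume that a fixed point exists. Ties may be resolved by any measurable rule unless stated otherwise.

### 2.2 Tame Transforms

We call $f$ *tame* if it is real analytic on $\mathbb R^d$ and definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (Appendix C). Every finite composition of polynomials, exponentials and logistic functions is tame. This covers neural networks with such activations, and explicit fixed-step discretizations of differential equations with such right-hand sides. A tame transform may be many-to-one, its Jacobian may lose rank, and its image need not be closed.

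## 3 Frequentist Properties of Evidence Approximations

The validity of Laplace's method in regular models is classical (Kass et al., 1990). It has been extended to growing dimension, recently up to the concentration threshold (Katsevich and Katsevich, 2026). These results assume a dominant nondegenerate mode, and their constants depend on the derivatives near it.

In singular models, Watanabe (2009) expanded the exact evidence in terms of a real log canonical threshold. Drton and Plummer (2017) derived a consistent criterion that uses information on these thresholds. Rao (2026) compares the evidence with BIC-type approximations in rank-deficient linear models.

Studies of the variational Laplace free energy itself have been mainly numerical (Penny, 2012; Penny and Sengupta, 2016). Daunizeau (2017) derives the scheme and compares it with the exact evidence in a tractable case.

### 3.1 Applicability to Variational Laplace

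Neither theory describes (1) at a singularity. Take $f(\theta)=\theta_1\theta_2$, known noise and true mean $0$. The maximizer has $\theta_1^2=\theta_2^2=(|\bar y|-1/n)_+$, so (1) charges a penalty of $\frac14\ln n+O_{\mathbb P}(1)$. The prior density of $\theta_1\theta_2$ has a logarithmic pole, so the exact evidence charges $\frac12\ln n-\ln\ln n+O_{\mathbb P}(1)$. BIC charges $\ln n$. Thus the free energy can exceed the log evidence by an unbounded amount, and it has to be analyzed in its own right.

## 4 Results

### 4.1 The Free Energy as a Lower Bound in Probability

The exact evidence integrates to one over the data. To measure how far the free energy can exceed this, define

$$
\kappa=\int_{\mathbb R^N}\sup_\theta e^{F(y;\theta|0)}\,dy\quad\text{(known noise)},\qquad
\kappa=\int_{\mathbb R^N}\sup_{\theta,\lambda}e^{F(y;\theta,\lambda)}\,dy\quad\text{(unknown noise)}.
$$

The supremum covers local optima, early stopping and restarts. The quantity $\kappa$ is a penalized Shtarkov (1987) integral, with a penalty resembling that of Wallace and Freeman (1987).

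**Theorem 1.**

1. *Let $f$ be a polynomial of degree at most $k\ge1$ and let the noise be known. Then $\kappa\le(3dk)^d$ for all $n$ and $m$. If $F$ is evaluated at a global maximizer of $\ln p(y,\theta)$, with ties resolved in favour of the smallest free energy, then*
$$\int e^{F}\,dy\le k^d .$$
2. *Let $f$ be tame and let the noise be known. Then $\kappa\le C_f<\infty$, with one constant for all $n$, all Gaussian priors and all noise covariances of $y_i$.*
3. *For unknown noise, both bounds on $\kappa$ hold with the additional factor $3\max(1,s_\lambda\sqrt d)$.*

If the data have any density $p_0$, Markov's inequality gives

$$
\mathbb P\big[F>\ln p_0(y)+\ln\kappa+t\big]\le e^{-t}. \tag{4}
$$

When $p_0$ is the model's own evidence, (4) restores the defining property of the ELBO in probability. When $p_0$ is the evidence of a rival, it bounds the probability of strongly misleading evidence at every sample size.

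The idea of the proof is as follows. The determinant in (1) is the squared Jacobian of the map $(\theta,e)\mapsto f(\theta)+e$, and every estimator defines a section of this map. By the area formula, $\int e^F$ is at most the Gaussian area of that section. This area is half the expected number of its intersections with a random ellipsoid.

The Gauss–Newton approximation is essential here. For $f(\theta)=\theta_1^2+\theta_2^2$, known noise, $N=1$ and $y>1/2$, the maximizers form a circle. The Laplace formula with the exact Hessian is then infinite on a half-line of data.

### 4.2 Polynomial Models

For polynomial transforms the error can be bounded from both sides.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a polynomial of degree at most $k\ge1$ in $d$ parameters, let the noise be known, and let $F$ be evaluated at a global maximizer of $\ln p(y,\theta)$. If $y$ is drawn from the marginal density $p(y)$ of the model, then for all $n$, $m$ and $t\ge0$,*

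$$
\mathbb P\Big[\,|F-\ln p(y)|>C\,dk\,\big(\ln(2dk)+t\big)\Big]\le5e^{-t}.
$$

The coefficients of $f$ are arbitrary and may depend on $n$. In particular, the prior may shrink towards a singularity at any rate, so that the posterior never becomes Gaussian.

Now suppose that a rival $g$, also with known noise, has degree at most $k$ and at most $d$ parameters. For data drawn from the marginal density of $f$, Theorem 2 and (4) give, with another absolute constant,

$$
\mathbb P\big[F_g-F_f>C\,dk\,(\ln(2dk)+t)\big]\le6e^{-t}.
$$

The orders of the bound $k^d$ and of Theorem 2 cannot be improved in the following sense.

**Proposition 1.** *Consider polynomial transforms of degree at most $k$ in $d$ parameters, with known noise.*

1. *For odd $k\ge3$, the supremum of $\int e^Fdy$ over such models is at least $((k-1)/4)^d$.*
2. *There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$ and $k\ge2$, some such model satisfies $\ln p(y)-F\ge c\,dk\ln d$ with probability at least $1/3$ under $p(y)$.*

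### 4.3 General Asymptotic Properties of Model Comparison

We now fix two transforms $f$ and $g$ with values in $\mathbb R^m$, possibly with different numbers of parameters, and let $n\to\infty$. Let $\nu_f$ and $\nu_g$ be the prior distributions of $f(\theta)$ and $g(\theta)$. We call the models *distinguishable* if these measures are mutually singular. This holds, for example, whenever the two Jacobians have different maximal ranks.

For distinguishable models, Doob's (1949) theorem shows that the exact evidence selects the true model at almost every parameter. Otherwise no rule can do so for both models, since it would have to select both on a set of positive measure under $\min(\nu_f,\nu_g)$.

Variational Laplace does not inherit this consistency. It already fails when deciding between one and two exponential rates.

**Proposition 2.** *Let $f(\theta)=(e^\theta,e^{2\theta})$ and $g(a,b)=\frac12(f(a)+f(b))$, with known noise. These models are tame and distinguishable. If the true mean is $f(\theta_0)$ with $\theta_0^2<\ln2$, then $\liminf_n\mathbb P[F_g>F_f]\ge\frac12$.*

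To repair this, fit a model $g$, reverse the sign of its residuals, and fit it again:

$$
y_i'=2g(\mu_\theta)-y_i,\qquad F_g^\circ=\min\{F_g(y),F_g(y')\}.
$$

We call $F^\circ_g$ the *reflected free energy*. Since $F_g^\circ\le F_g$, it still satisfies (4).

**Theorem 3.** *Let $f$ and $g$ be tame and distinguishable, with noise known in both models or unknown in both. Let the free energies be computed as in Section 2.1. For Lebesgue-almost every $\theta_0$ and every $\lambda_0$ (with $\lambda_0=0$ for known noise), the following hold when the $y_i$ are independent with law $\mathcal N(f(\theta_0),e^{\lambda_0}I)$.*

1. *$(F_g-F_f)_+=O_{\mathbb P}(1)$.*
2. *$\limsup_n\mathbb P[F_g-F_f>-M]\le\frac12$ for every $M$.*
3. *$F_g^\circ-F_f^\circ\to-\infty$ in probability.*

Hence, among finitely many pairwise distinguishable tame models, the reflected free energy is consistent at almost every parameter of each model. The exceptional set is a null set of parameters of the *true* model. The rival may be singular at every true mean, as it is in Proposition 2.

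The proof may be sketched as follows. A fit of $g$ that leaves the image of $f$ on the scale $n^{-1/2}$ always incurs a diverging additional penalty. It can avoid this only by staying on the image of $f$. There is an open half-space of noise vectors for which leaving is strictly better, and almost surely either the residual or its reflection lies in that half-space.

## 5 Discussion

In the model classes studied here, the free energy can be justified without viewing it as a local approximation to the posterior. Its integral is controlled by a count of solutions, and this control is unaffected by multiple modes, ridges and singular points.

### 5.1 Model Assumptions

We treat one unknown noise scale and not general covariance components. Theorems 2 and 3 and the bound $k^d$ assume that the update of $\mu_\theta$ finds a global optimum. The bounds on $\kappa$ do not. Theorem 2 is restricted to polynomials with known noise. It also averages over the prior, which is unavoidable by the example in Section 3.1. Finally, tameness excludes unbounded oscillation in a parameter. It covers the fixed-step discretizations described in Section 2.2, but not in general the exact flow of a dynamic causal model.

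### 5.2 Variational Laplace in Practice

The reflected free energy costs one more run of existing software and needs no information about singularities. Its guarantee is asymptotic, and we have not studied its finite-sample power. The worst-case errors in Proposition 1 grow with $d$ and eventually exceed any fixed threshold for strong evidence. Such thresholds therefore cannot be justified uniformly over nonlinear models.

## 6 Conclusion

For tame transforms, the free energy of variational Laplace is a lower bound on the log evidence in probability, up to a constant. For polynomial transforms with known noise, its error under the model is bounded uniformly in the sample size. It can nevertheless select the wrong model half of the time in the limit. For distinguishable tame models and exact updates, one refit removes this failure at almost every parameter.

## Appendix A: Derivation of Main Results

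The results quoted from the literature are stated in Appendix C. We write $\mu$ for $\mu_\theta$.

### A.1 Gaussian Areas

For a $j$-dimensional $C^1$ submanifold $V\subset\mathbb R^{j+l}$, define

$$\mathcal A(V)=(2\pi)^{-j/2}\int_Ve^{-|w|^2/2}\,d\mathcal H^j(w).$$

For a map $\Psi$ into $\mathbb R^j$, let $\operatorname{Jac}\Psi=\det(J_\Psi J_\Psi^T)^{1/2}$. The Jacobian of the restriction of $\Psi$ to $V$ is at most $\operatorname{Jac}\Psi$. If $\operatorname{Jac}\Psi>0$ on $V$, the area formula therefore gives

$$
(2\pi)^{-j/2}\int_{\mathbb R^j}\ \sum_{w\in V,\ \Psi(w)=x}\frac{e^{-|w|^2/2}}{\operatorname{Jac}\Psi(w)}\,dx\le\mathcal A(V). \tag{5}
$$

The next lemma is an instance of the Kac–Rice formula (see Adler and Taylor, 2007). For algebraic hypersurfaces, the idea of bounding Gaussian area by intersections with a random ellipse is due to Kane (2011).

**Lemma A.1.** *Let $G$ be a $(j+l)\times(l+1)$ matrix of independent standard normal variables, and let $S^l$ be the unit sphere of $\mathbb R^{l+1}$. Then*

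$$\mathbb E\,\#\{u\in S^l:Gu\in V\}=2\mathcal A(V).$$

*Almost surely every intersection is transversal, meaning $G(u^\perp)\oplus T_{Gu}V=\mathbb R^{j+l}$.*

*Proof.* Choose locally a smooth orthonormal frame $E(u)$ of $u^\perp$. The pairs $(G,u)$ with $Gu\in V$ are parameterized by $G=wu^T+BE(u)^T$, where $u\in S^l$, $w\in V$ and $B\in\mathbb R^{(j+l)\times l}$. We have $(dG)u=dw-BE^Tdu$, while $(dG)E$ equals $dB$ plus terms in $du$. So the map $(u,w,B)\mapsto G$ has Jacobian $|\det P_wB|$, where $P_w$ projects onto the normal space of $V$ at $w$.

In Frobenius norm, $|G|^2=|w|^2+|B|^2$. The Gaussian integral of $|\det P_wB|$ over $B$ does not depend on $w$. By the area formula, the expected count is $\mathcal A(V)$ times a constant depending only on $j$ and $l$. A linear subspace has $\mathcal A=1$ and two intersections, so the constant is $2$. The area formula also shows that the image of $\{\det P_wB=0\}$ is null, which gives transversality. ∎

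The following consequence is in the spirit of quantitative and asymptotic Sard theorems (Yomdin and Comte, 2004; Kurdyka et al., 2000).

**Lemma A.2.** *Let $(\Psi_t)$ be a definable family of analytic maps from open subsets of a Euclidean space to $\mathbb R^j$, $j\ge1$. With $\sup\emptyset=0$ and $1/0=\infty$, put*

$$
b_{\Psi_t}(x)=\sup\Big\{\frac{e^{-|w|^2/4}}{\operatorname{Jac}\Psi_t(w)}:\Psi_t(w)=x\Big\}.
$$

*Then $\sup_t\int b_{\Psi_t}(x)\,dx<\infty$.*

*Proof.* By rescaling $w$, we may replace $1/4$ by $1/2$. By Sard's theorem only attained regular values matter, so we may assume that the domain lies in $\mathbb R^{j+l}$ with $l\ge0$.

Let $M>0$. For each attained regular value $x$, choose definably a preimage at which the ratio is at least $\frac12\min(b_{\Psi_t}(x),M)$. The chosen points form a definable family of sets $V_{t,M}$. Each is a finite disjoint union of $C^1$ cells of dimension at most $j$.

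Cells of dimension below $j$ have null image under $\Psi_t$. They are almost surely missed by $G(S^l)$, since the parameterization in Lemma A.1 then has too few dimensions. The $j$-dimensional cells are almost surely met transversally, hence at a discrete definable set of points $u$, which is finite.

By uniform finiteness, $\#\{u:Gu\in V_{t,M}\}$ is thus almost surely bounded by a constant independent of $t$ and $M$. Apply Lemma A.1 and (5) to the $j$-dimensional cells, and let $M\to\infty$. ∎

### A.2 Proof of Theorem 1

**Polynomial transforms.** By stacking the observations we may take $n=1$ and $m=N$. Put $D=\det(I+J^TJ)$ and $\Phi(\theta,e)=f(\theta)+e$. Then $(\operatorname{Jac}\Phi)^2=\det(I+JJ^T)=D$, so

$$
e^{F(y;\theta|0)}=(2\pi)^{-N/2}\,\frac{e^{-|w|^2/2}}{\operatorname{Jac}\Phi(w)},\qquad w=(\theta,y-f(\theta)). \tag{6}
$$

For $\beta\in\{0,1\}$ define

$$
H_y(\theta)=-\tfrac12|y-f(\theta)|^2-\tfrac12|\theta|^2-\tfrac\beta2\ln D(\theta),\qquad
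\Gamma(\theta,e)=\theta-J(\theta)^Te+\frac{\beta\,\nabla D(\theta)}{2D(\theta)}.
$$

By Sard's theorem, $\Gamma$ has regular values $a_i\to0$. The $N$-dimensional manifold $V_i=\Gamma^{-1}(a_i)$ is cut out by the $d$ polynomials $D^\beta(\Gamma-a_i)$, whose gradients are independent on it. Their degrees are at most $q$, where $q=k$ if $\beta=0$, and $q=2d(k-1)+k\le3dk$ if $\beta=1$.

A transversal intersection in Lemma A.1 is a nonsingular solution $u\in\mathbb R^{d+1}$ of these $d$ equations at $Gu$, together with $|u|^2=1$. By Bézout's theorem there are at most $2q^d$ of them. Hence $\mathcal A(V_i)\le q^d$. By (5) and (6), the function

$$
S_i(y)=\sum_{\theta:\ (\theta,y-f(\theta))\in V_i}e^{F(y;\theta|0)}
$$

has integral at most $q^d$.

Fix $y$, and let $\theta_i$ maximize $H_y(\theta)+a_i^T\theta$. Then $\theta_i$ contributes to $S_i(y)$. As $H_y(\theta)\le-|\theta|^2/2$, the sequence $(\theta_i)$ is bounded, and its limit points maximize $H_y$. Therefore

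$$
\liminf_iS_i(y)\ge\min\{e^{F(y;\theta|0)}:\theta\in\arg\max H_y\}.
$$

For $\beta=0$ the right-hand side is $e^F$, and for $\beta=1$ it is $\sup_\theta e^{F(y;\theta|0)}$. Fatou's lemma gives both bounds.

**Tame transforms.** Integrating out the deviations $y_i-\bar y$ shows that $\kappa$ for $n$ observations of $f$ equals $\kappa$ for one observation of $\sqrt nf$. The maps $(\theta,e)\mapsto Af(B\theta+m_\theta)+e$, indexed by $(A,B,m_\theta)$, form a definable family. The claim follows from (6) and Lemma A.2.

**Unknown noise.** Fix $y$ and $\theta$, and put $\chi(\lambda)=F(y;\theta\,|\,\lambda)+\ln p(\lambda)$. The determinant term of $\chi$ is a sum of $d$ functions $-\frac12\ln(1+ce^{-\lambda})$ with $c\ge0$. Each has second derivative at least $-1/8$.

Let $\sigma=\sigma(\theta,\lambda)$ and $\delta=\min(\sqrt\sigma,d^{-1/2})\le1$. For $0\le t\le\delta$ we have $2(\cosh t-1)\le1.1t^2$, and so

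$$
\chi(\lambda+t)+\chi(\lambda-t)-2\chi(\lambda)\ge-t^2\Big(\frac{1.1}\sigma+\frac d8\Big)\ge-1.225>-2\ln2 .
$$

The inequality of arithmetic and geometric means gives $e^{\chi(\lambda+t)}+e^{\chi(\lambda-t)}\ge e^{\chi(\lambda)}$. Integrating over $t$ gives $\int e^\chi\ge\delta e^{\chi(\lambda)}$. Since $\sigma\le s_\lambda^2$,

$$
e^{F(y;\theta,\lambda)}=\sqrt{2\pi\sigma}\,e^{\chi(\lambda)}\le3\max(1,s_\lambda\sqrt d)\int\sup_{\theta'}e^{F(y;\theta'|\lambda')}\,p(\lambda')\,d\lambda'.
$$

For each $\lambda'$, the integral of the last supremum over $y$ is the known-noise value of $\kappa$ for $e^{-\lambda'/2}f$. The first two parts bound it uniformly in $\lambda'$. ∎

### A.3 Proof of Theorem 2

Again take $n=1$, and let $(\theta_0,y)$ be drawn from the joint model. Put $X=F-\ln p(y)$. We use five events, each failing with probability at most $e^{-t}$.

**Upper bound.** Apply Theorem 1 to $f(2\,\cdot)$ and use $\det(I+4J^TJ)\le4^dD$. This gives

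$$\int\sup_\theta e^{F(y;\theta|0)+3|\theta|^2/8}\,dy\le(6dk)^d.$$

By Markov's inequality, on a first event,

$$
X\le d\ln(6dk)+t-\tfrac38|\mu|^2. \tag{7}
$$

**Bounding the evidence.** We use a weighted form of the Hellinger argument of Haussler and Opper (1997). Define

$$
T=\int\sqrt{D(\theta)\,\frac{p(y|\theta)}{p(y|\theta_0)}}\;p(\theta)\,d\theta,\qquad
U=\frac{\sqrt{D(\theta_0)}\;p(y)}{p(y|\theta_0)\,T}.
$$

Integrating first over $\theta_0$ shows that $\mathbb EU=\int p(y)\,dy=1$. Let $V$ be the graph of $(f-f(\theta_0))/2$. Its area element is $\det(I+J^TJ/4)^{1/2}\ge2^{-d}\sqrt D$, so

$$
\mathbb E[T\,|\,\theta_0]=\int\sqrt{D(\theta)}\,e^{-|f(\theta)-f(\theta_0)|^2/8}\,p(\theta)\,d\theta\le2^d\mathcal A(V).
$$

In Lemma A.1 we now have $j=d$ and $l=N$. The matrix $G$ is almost surely injective, and $G(S^N)$ is cut out, with independent gradients, by $d-1$ linear equations and one quadratic equation. On the graph these become $d$ equations in $\theta$ of degrees at most $k,\dots,k,2k$. Bézout's theorem gives $\mathcal A(V)\le k^d$. On two further events, $U\le e^t$ and $T\le(2k)^de^t$, so that

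$$
\ln p(y)\le\ln p(y|\theta_0)-\tfrac12\ln D(\theta_0)+d\ln(2k)+2t. \tag{8}
$$

**Comparing determinants.** Let $\bar D=\mathbb ED(\theta_0)$. The polynomial $D$ has degree at most $2dk$. By (14), on a fourth event,

$$
\ln D(\theta_0)\ge\ln\bar D-2dk\big(\ln(Cdk)+t\big). \tag{9}
$$

By the Cauchy–Binet formula, $D$ is a sum of squares of polynomials of degree at most $d(k-1)$. Applying (15) to each of them gives

$$
D(\mu)\le2^{dk}e^{|\mu|^2/3}\bar D. \tag{10}
$$

Since $\mathbb Ee^{|\theta_0|^2/4}=2^{d/2}$, we have $|\theta_0|^2\le2d+4t$ on a fifth event.

**Conclusion.** As $\mu$ maximizes the joint density,

$$F\ge\ln p(y|\theta_0)-\tfrac12|\theta_0|^2-\tfrac12\ln D(\mu).$$

Combine this with (7)–(10). With $K=C'dk(\ln(2dk)+t)$ for an absolute constant $C'$, we obtain

$$
-K-\tfrac16|\mu|^2\le X\le K-\tfrac38|\mu|^2 .
$$

These inequalities force $\frac5{24}|\mu|^2\le2K$, and hence $|X|\le3K$. ∎

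### A.4 Proof of Theorem 3

**Local form of the true model.** Let $r$ be the maximal rank of $J_f$. By analyticity, it is attained outside a closed null set. By the constant rank theorem, the complement is covered by countably many open sets on each of which $f$ is a submersion onto a graph

$$
S=\{(s,h(s)):s\in\mathcal B\},
$$

after a permutation of the coordinates. Here $\mathcal B\subset\mathbb R^r$ is an open ball, or a point if $r=0$, and $h$ is analytic near its closure. Preimages of null sets under submersions are null. It therefore suffices to treat $x_0=f(\theta_0)=(s_0,h(s_0))$ for almost every $s_0\in\mathcal B$. Let $\mathcal T$ be the tangent space of $S$ at $x_0$.

From now on, $d$ is the number of parameters of $g$. Split $g=(g_1,g_2)$ into its first $r$ and its remaining coordinates. On $g_1^{-1}(\mathcal B)$, let $\psi=g_2-h\circ g_1$. Put

$$
\Delta_n(\theta)=n^{-r}\det\big(I+nJ_g(\theta)^TJ_g(\theta)\big),\qquad \rho_0=\min\{|\theta|^2:g(\theta)=x_0\},
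$$

with $\min\emptyset=\infty$. Parts 2 and 3 of the next lemma are related to Thom's condition and the wing lemma of stratification theory. We prove them directly.

**Lemma A.3.** *For almost every $s_0$ the following hold.*

1. *There is $c>0$ such that $\Delta_n(\theta)\ge c\,e^{-|\theta|^2/2}$ for all $n$, whenever $g(\theta)$ is close enough to $x_0$.*
2. *For every $M$, we have $\Delta_n(\theta)\ge Mn|\psi(\theta)|^2e^{-|\theta|^2/2}$ for all $n$, whenever $g(\theta)$ is close enough to $x_0$.*
3. *If $\rho_0<\infty$, there is a unit vector $\omega\perp\mathcal T$ with the following property. For every $v\in\mathcal T+(0,\infty)\omega$ there are $\theta_n$ with $\sqrt n(g(\theta_n)-x_0)\to v$ and $|\theta_n|^2\to\rho_0$.*

*Proof.* (1) The case $r=0$ is trivial. Otherwise, $b_{g_1}$ is definable, and it is integrable by Lemma A.2. It is thus finite and continuous, and so bounded, near almost every $s_0$. Now use $\Delta_n\ge(\operatorname{Jac}g_1)^2$.

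(2) Apply Lemma A.2 to $\Psi=(g_1,|\psi|)$ on $\{\psi\ne0\}$. For almost every $s$ we get $\int_0^1b_\Psi(s,u)\,du<\infty$. The limit of $\min(1,u\,b_\Psi(s,u))$ as $u\downarrow0$ exists by definability, so it must be $0$. By Lemma C.1, for almost every $s_0$ the joint limit as $(s,u)\to(s_0,0+)$ is also $0$. Hence, for every $\varepsilon>0$,

$$|\psi(\theta)|\,e^{-|\theta|^2/4}\le\varepsilon\operatorname{Jac}\Psi(\theta)$$

whenever $\psi(\theta)\neq0$ and $g(\theta)$ is close enough to $x_0$.

The map $\Psi$ is $g$ followed by a map with bounded derivative. So $\operatorname{Jac}\Psi$ is at most a constant times the product of the $r+1$ largest singular values of $J_g$. This gives $\Delta_n\ge c\,n(\operatorname{Jac}\Psi)^2$, and the claim follows.

(3) If $d<r$, then $\rho_0=\infty$ for almost every $s_0$. So let $d\ge r$. Choose a Borel set $E$ with $\nu_f(E)=1$ and $\nu_g(E)=0$. Since $f$ is a submersion onto $S$, we have $(s,h(s))\in E$ for almost every $s$. Since $g^{-1}(E)$ is null, the coarea formula shows that $\{\psi=0\}$ is $\mathcal H^{d-r}$-null in almost every fibre of $g_1$.

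Take a regular value $s_0$ of $g_1$ with this property, and suppose that $\rho_0=|\theta_*|^2$ with $g(\theta_*)=x_0$. On every connected neighbourhood of $\theta_*$ in the manifold $g_1^{-1}(s_0)$, the function $|\psi|$ vanishes at $\theta_*$ but not identically. It thus takes all sufficiently small positive values there. Define

$$
\rho(s,u)=\min\{|\theta|^2:g_1(\theta)=s,\ |\psi(\theta)|=u\}.
$$

We have shown that $\limsup_{u\downarrow0}\rho(s_0,u)\le\rho_0$. Compactness gives $\liminf_{u\downarrow0}\rho(s_0,u)\ge\rho_0$.

Choose a minimizer $\theta(s,u)$ definably wherever $\rho(s,u)<\infty$. Apply Lemma C.1 to the bounded function

$$\Big(\frac{\psi(\theta(s,u))}{u},\ \frac1{1+\rho(s,u)}\Big),$$

which we set to zero where $\rho=\infty$. After discarding another null set of $s_0$, we find that $\rho(s,u)\to\rho_0$ and $\psi(\theta(s,u))/u\to\xi$ as $(s,u)\to(s_0,0+)$, for some unit vector $\xi$. Hence

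$$g(\theta(s,u))=(s,\ h(s)+u\xi+o(u)).$$

Taking $s=s_0+s'/\sqrt n$ and $u=u'/\sqrt n$ produces every limit in $\mathcal T+(0,\infty)(0,\xi)$. As $(0,\xi)\notin\mathcal T$, we may take for $\omega$ its normalized projection onto $\mathcal T^\perp$. ∎

Fix such an $s_0$. If $\rho_0=\infty$, let $\omega$ be any unit vector.

**Eliminating the noise parameter.** Put

$$
R_0=\sum_i|y_i-\bar y|^2,\qquad z=\sqrt n(\bar y-x_0),\qquad v(\theta)=\sqrt n(g(\theta)-x_0),
$$

so that $R(\theta)=R_0+|z-v(\theta)|^2$. We argue along deterministic sequences of data for which $\bar y$ is bounded and $R_0/N$ stays in a compact subset of $(0,\infty)$. We claim that

$$
F_g=\Lambda_n-\Pi_g+O(1),\qquad \Pi_g=\alpha|z-v(\mu)|^2+\tfrac12|\mu|^2+\tfrac12\ln\Delta_n(\mu), \tag{11}
$$

$$
\mu\in\arg\min_\theta\ \gamma|z-v(\theta)|^2+|\theta|^2. \tag{12}
$$

Here $\Lambda_n$ depends only on $n$ and $R_0$, while $\alpha$ and $\gamma$ stay in a compact subset of $(0,\infty)$. The same statements hold for $f$, with the same $\Lambda_n$.

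For known noise this is immediate from (1). For unknown noise, comparison with $\theta=0$ in (3) gives $R_0\le R(\mu_\theta^*)\le R(0)\le CN$. Also, $0\le n\operatorname{tr}(\Sigma^*_\theta J^TJ)\le de^{\mu_\lambda}$. The equation for $\mu_\lambda^*$ therefore implies

$$
\min\big(e^{m_\lambda},R_0/N\big)\le e^{\mu_\lambda^*}\le\max\big(e^{m_\lambda},C+de^{\mu_\lambda}/N\big).
$$

For $N\ge2d$, all iterates and all fixed points thus have $\mu_\lambda$ in a fixed compact interval. Together with $0\le\sigma_\lambda\le s_\lambda^2$, this proves (12).

The same equation now gives $e^{-\mu_\lambda^*}R(\mu)=N+O(1)$. Hence $\mu_\lambda^*=\ln(R(\mu)/N)+O(1/N)$ and $\sigma_\lambda^*\asymp1/N$. Inserting these into (2) yields

$$
F_g=-\frac N2\ln\frac{2\pi eR(\mu)}N-\frac{r+1}2\ln n-\tfrac12|\mu|^2-\tfrac12\ln\Delta_n(\mu)+O(1).
$$

Finally, $N\ln(R(\mu)/R_0)\asymp|z-v(\mu)|^2$, because $R(\mu)/R_0$ is bounded. This proves (11).

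The reflected data have the same $R_0$, a bounded mean, and $z'=2v(\mu)-z$. So (11) and (12) apply to them as well.

**The true model.** Let $z$ be bounded. For the model $f$, comparison with $\theta_0$ in (12) shows that $\mu$ and $v(\mu)$ are bounded. Since $J_f$ has rank at most $r$ everywhere, $\Pi_f$ is bounded above. As $z'$ is also bounded, the same holds for the refit. Thus

$$
F_f\ge F_f^\circ\ge\Lambda_n-O(1). \tag{13}
$$

**The rival model.** Suppose that, along a subsequence, $z_n\to z$ and $\Pi_g$ is bounded above. Write $v_n=v(\mu_n)$. We show the following:

$$
\Pi_g\text{ is bounded below},\qquad v_n\text{ is bounded},\qquad\operatorname{dist}(v_n,\mathcal T)\to0,\qquad\omega^Tz\le0. \tag{$*$}
$$

Since $\Delta_n\ge n^{-r}$, we have $|z_n-v_n|^2=O(\ln n)$, and so $g(\mu_n)\to x_0$. Part 1 of Lemma A.3 gives

$$\Pi_g\ge\alpha|z_n-v_n|^2+\tfrac14|\mu_n|^2-O(1).$$

Hence $\Pi_g$, $v_n$ and $\mu_n$ are bounded. It follows that $\rho_0\le\liminf|\mu_n|^2<\infty$ and that $\Delta_n(\mu_n)$ is bounded. Part 2 then gives $\sqrt n\,\psi(\mu_n)\to0$. As $v_n$ is bounded, this implies $\operatorname{dist}(v_n,\mathcal T)\to0$.

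The minimum in (12) is therefore at least $\gamma\operatorname{dist}(z,\mathcal T)^2+\rho_0-o(1)$. Suppose that $\omega^Tz>0$. Apply part 3 with $v$ equal to the projection of $z$ onto $\mathcal T+\mathbb R\omega$. This yields competitors whose objective is

$$
\gamma\big(\operatorname{dist}(z,\mathcal T)^2-(\omega^Tz)^2\big)+\rho_0+o(1),
$$

which is a contradiction. This proves $(*)$.

**Conclusion.** Under the true distribution, $z\sim\mathcal N(0,e^{\lambda_0}I)$ for every $n$, and $R_0/N\to e^{\lambda_0}$ in probability.

By $(*)$ and a subsequence argument, $\Pi_g$ is eventually bounded below, uniformly for $z$ in a compact set. With (13), this proves part 1.

Likewise, $\Pi_g\to\infty$ uniformly on compact subsets of $\{\omega^Tz>0\}$. This half-space has probability $1/2$, which proves part 2.

For part 3, suppose that $z_n\to z$ and that both $\Pi_g(y)$ and $\Pi_g(y')$ stay bounded above along a subsequence. Then $\rho_0<\infty$, so $\omega\perp\mathcal T$. By $(*)$ we have $\omega^Tz\le0$, and $v_n\to v\in\mathcal T$ along a further subsequence. Hence $z_n'\to2v-z$. Applying $(*)$ to the refit gives $-\omega^Tz\le0$, and so $\omega^Tz=0$.

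Consequently, $\max\{\Pi_g(y),\Pi_g(y')\}\to\infty$ uniformly on compact subsets of $\{\omega^Tz\ne0\}$. This set has probability one, and (11) and (13) complete the proof. ∎

## Appendix B: Supplementary Results

### B.1 Proof of Proposition 1

Throughout, $n=1$ and $f=\tau\varphi$ for a fixed polynomial map $\varphi$, with $\tau\to\infty$.

**Part 1.** Free energies add over independent copies of a model, so it suffices to take $d=1$. Let $P$ be a polynomial of degree $(k-1)/2$ with distinct roots $\theta_i\in[-\varepsilon,\varepsilon]$. Let $\varphi=(P^2,Q)$, where $Q'=P^2$.

Consider $y=\tau\varphi(\theta_i)+z$ with $z_1<0$, and put $v=\tau(\varphi(\mu)-\varphi(\theta_i))$. Comparison with $\theta_i$ gives $|z-v|^2+\mu^2\le|z|^2+\theta_i^2$. Hence $v$ is bounded, and $\mu\to\theta_i$ because $Q$ is strictly increasing. Since $v_1\ge0$ and $v_2=o(v_1)$, the same inequality gives $v\to0$.

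The stationarity equation $\mu=\tau\varphi'(\mu)^T(z-v)$, together with $\varphi_2'(\mu)=o(\varphi_1'(\mu))$, yields $\tau|\varphi'(\mu)|\to|\theta_i/z_1|$. Therefore

$$
e^{F}\to\mathcal N(z;0,I)\,e^{-\theta_i^2/2}\,(1+\theta_i^2/z_1^2)^{-1/2}.
$$

The points $\tau\varphi(\theta_i)$ move apart, so by Fatou's lemma their contributions to $\int e^F$ add up. Each contribution tends to $1/2$ as $\varepsilon\to0$. The total is $(k-1)/4$.

**Part 2.** Let $l=\lfloor(d-1)/2\rfloor$. For $(a,\eta,\zeta)\in\mathbb R\times\mathbb R^l\times\mathbb R^l$, put

$$\varphi=\big(a^2+\tfrac12|\eta|^2,\ a^{k-1}\zeta\big).$$

A remaining parameter, if any, is unused.

On the fibre over $(x,\xi)$ with $x>0$ and $\xi\ne0$, the squared norm equals $2x-a^2+|\xi|^2a^{2-2k}$, where $0<a^2\le x$. It is minimal exactly at $a^2=x$, and the minimum is continuous in $(x,\xi)$. Fix $\theta_0$ and the noise, and let $(x,\xi)=\varphi(\theta_0)$. Comparison with a shortest preimage of $y/\tau$ shows that every limit point of $\mu$ is a shortest preimage of $(x,\xi)$.

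The minor of $J_\varphi$ in the variables $(a,\zeta)$ is $2a^{1+(k-1)l}$. So if $x\ge1$, then for large $\tau$,

$$
F\le-\tfrac12\ln D(\mu)\le-(l+1)\ln\tau-\tfrac12(k-1)l\ln x .
$$

The set $K=[l/4,l]\times\{|\xi|\le2\sqrt l\}$ has volume at most $e^{Cl}$. Since $\mathbb P[|a|\le1]>0.68$, its interior contains $\varphi(\theta_0)$ with probability at least $0.6$ for large $l$, uniformly in $k$. The density of $y/\tau$ is $\tau^{l+1}p(y)$. The probability that $y/\tau\in K$ and this density is below $e^{-Cl}/10$ is at most $0.1$. Hence, for large $\tau$, with probability at least $1/3$,

$$
\ln p(y)-F\ge\tfrac12(k-1)l\ln(l/4)-Cl-\ln10 .
$$

This proves the claim for large $d$. ∎

### B.2 Proof of Proposition 2

The maximal ranks are $1$ and $2$, so the models are distinguishable. Put $c=(a+b)/2$ and $w=(a-b)^2/4\ge0$. Then $a^2+b^2=2c^2+2w$, and

$$
g=\big(e^c\cosh\sqrt w,\ e^{2c}\cosh2\sqrt w\big)
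$$

is analytic in $(c,w)$. At $(\theta_0,0)$ its partial derivatives are $f'(\theta_0)$ and $f''(\theta_0)/2$, which are linearly independent. This point is the only preimage of $f(\theta_0)$, because $g_2-g_1^2=e^{2c}\sinh^2\sqrt w$.

Let $\omega$ be the unit normal to $f'(\theta_0)$ with $\omega^Tf''(\theta_0)>0$. Use the notation $z$ and $v$ of Section A.4, and fix $z$ with $\omega^Tz<0$. By (12), the fit and $v$ are bounded. Hence $(c,w)=(\theta_0,0)+O(n^{-1/2})$ and $\omega^Tv\ge-o(1)$.

If $w>0$ along a subsequence, both partial derivatives of the objective vanish. This forces $v\to z$, which is impossible. So $w=0$ for large $n$, and stationarity in $c$ gives $|z-v|^2\to(\omega^Tz)^2$. The fit of $f$ has the same limiting residual.

At $w=0$ the Jacobian in $(a,b)$ is $\frac12(f',f')$. The determinant in (1) is thus $1+n|f'|^2/2$ for $g$, compared with $1+n|f'|^2$ for $f$. Including the prior terms,

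$$
F_g-F_f\to\tfrac12\ln2-\tfrac12\theta_0^2>0 .
$$

Since $\mathbb P[\omega^Tz<0]=1/2$, Fatou's lemma completes the proof. ∎

## Appendix C: Auxiliary Material & Notation

We write $\mathcal H^j$ for $j$-dimensional Hausdorff measure. We use Sard's theorem and the area and coarea formulae in their standard forms (Federer, 1969).

### C.1 Definable Sets

A set or map is *definable* if it can be described by a first-order formula over the reals using polynomials, $\exp$, and analytic functions restricted to compact boxes. This structure is o-minimal (van den Dries and Miller, 1994). We use the following consequences (van den Dries, 1998).

- Derivatives, suprema and limits of definable functions are definable, and definable maps do not increase dimension.
- A definable set is a finite disjoint union of definable $C^1$ cells, which are connected submanifolds. A definable function on an open set is continuous outside a relatively closed null set.
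- A bounded definable function of one variable has one-sided limits.
- From a definable family of nonempty sets, one can select points definably.
- The finite members of a definable family have uniformly bounded cardinality (uniform finiteness).

**Lemma C.1.** *If $\phi$ is bounded and definable on $\mathcal B\times(0,1)$, then for almost every $s_0\in\mathcal B$ it has a limit as $(s,u)\to(s_0,0+)$.*

*Proof.* Let $\phi_0(s)=\lim_{u\downarrow0}\phi(s,u)$. For each integer $i\ge1$, let $\delta_i(s)>0$ be the supremum of all $\delta\le1$ such that $|\phi(s,u)-\phi_0(s)|<1/i$ for $u<\delta$. These countably many functions are definable, so they are all continuous at almost every $s_0$. At such a point the joint limit equals $\phi_0(s_0)$. ∎

### C.2 Polynomials

Bézout's theorem bounds the number of nonsingular solutions of $j$ polynomial equations in $j$ unknowns by the product of the degrees.

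Let $P\neq0$ be a polynomial of degree at most $q$ on $\mathbb R^d$, and let $\theta$ be standard normal. For $q\ge1$, Theorem 8 of Carbery and Wright (2001) gives, with an absolute constant $C$,

$$
\mathbb P\big[|P(\theta)|\le\varepsilon\,\mathbb E|P(\theta)|\big]\le Cq\,\varepsilon^{1/q}. \tag{14}
$$

For the orthonormal Hermite polynomials $h_\alpha$, Mehler's formula gives $\sum_\alpha2^{-|\alpha|}h_\alpha(x)^2=(4/3)^{d/2}e^{|x|^2/3}$. By the Cauchy–Schwarz inequality, for all $q\ge0$ and all $x$,

$$
P(x)^2\le2^{q+d}\,e^{|x|^2/3}\,\mathbb EP(\theta)^2. \tag{15}
$$
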